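# Differentially Private Empirical Risk Minimization in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal excess empirical risk of differentially private convex learning has been known since 2014, but the time needed to reach it has not. For $N$ Lipschitz convex losses in $M$ dimensions and constant $\epsilon$, this risk is of order $\sqrt M/N$. When $M\ll N$ it lies far below the sampling error $1/\sqrt N$, and we know of no earlier method that reaches it in nearly linear time, even without privacy. We present a stochastic dual coordinate method that reaches it, up to a factor $O(\log^2N)$, with $O(N\log^2N)$ subgradient evaluations and $\tilde O(NM)$ arithmetic operations. The result holds in every dimension and needs no smoothness. It extends to pure differential privacy, and to regularized problems at a cost independent of the regularization parameter. The method perturbs its auxiliary vectors by resampling them conditionally on their sum. A change of measure then bounds the harm done by all perturbations together, with only logarithmic dependence on their number.

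## 1 Introduction

Stochastic coordinate descent (SCD) is a standard solver for empirical risk minimization (ERM). It has no learning rate, and on well-conditioned problems it needs few passes over the data. Damaskinos et al. (2021) asked whether these properties survive under differential privacy (DP). Their algorithm, DP-SCD, adds noise to the dual variables and to an auxiliary vector. Their analysis bounds the dual suboptimality for smooth losses under strong regularization.

The underlying problem is not specific to SCD. For $G$-Lipschitz convex losses on a set of diameter $R$, the optimal excess empirical risk under $(\epsilon,\delta)$-DP is $\tilde\Theta(GR\sqrt M/(N\epsilon))$ (Bassily, Smith, and Thakurta 2014). The first algorithm to attain it used $N^2$ subgradients. Later methods are faster, but at $M=\sqrt N$ all of those in Table 1 still use at least $N^{3/2}$. This leads to our question: *Can private ERM reach its optimal risk in polylogarithmically many passes over the data?*

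There are two obstacles. The first is accuracy. A method that sees only independent stochastic gradients needs $N^2/M$ of them to reach error $\sqrt M/N$ (Agarwal et al. 2012). A guarantee for population risk, with its error floor of $1/\sqrt N$, therefore does not answer the question. Variance reduction is the usual remedy, but its cost grows with the condition number.

The second obstacle is the noise. Subgradient steps are unstable (Bassily et al. 2020), so it is natural to privatize every iterate. Independent noise for every small batch is too large. Correlated noise is smaller, but later gradients become correlated with it, and the known bounds on this effect lose a polynomial factor (Kairouz et al. 2021).

**Contributions.** We answer the question affirmatively, up to logarithmic factors in the risk, with an algorithm that we call ThermoSCD.

- It attains excess empirical risk $O\big(GR\sqrt{M\log(1/\delta)}\,\log^2N/(N\epsilon)\big)$ with $O(N\log^2N)$ expected subgradient calls, for all $M$ and $N$. It also attains the optimal rate for pure DP, up to logarithms, at the same cost (Corollary 1).
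- For $L_2$-regularized ERM it attains the optimal rate $\tilde O(G^2M/(\lambda N^2\epsilon^2))$ in $O(\log^3N)$ passes, for every $\lambda>0$ (Corollary 2). This covers SVMs and logistic regression.
- Without privacy, it minimizes a non-smooth finite sum to accuracy $\gamma$ with $\tilde O(N+GR\sqrt M/\gamma)$ subgradients (Corollary 3).

## 2 Preliminaries

### 2.1 Setup

Example $i\in[N]$ defines a convex, $G$-Lipschitz loss $f_i:\mathbb R^M\to\mathbb R$, where $N\ge2$. We consider

$$\min_{\theta\in\mathbb R^M}F(\theta),\qquad F(\theta):=\frac1N\sum_{i=1}^Nf_i(\theta),\tag{1}$$

and assume that a minimizer $\theta^\star$ exists. Section 5 reduces constraints and regularization to this form. We translate the starting point to $0$ and write $R=\|\theta^\star\|$. Norms are Euclidean.

An oracle call returns a subgradient $\nabla f_i(\theta)$. This is a fixed measurable selection that depends only on example $i$ and on $\theta$. We write $\nabla F=\frac1N\sum_i\nabla f_i$. The oracle is available on all of $\mathbb R^M$, as it is for generalized linear models. Running time counts real arithmetic operations, elementary functions, and draws from standard distributions.

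**Threat model.** The adversary knows all examples but one and sees every model at which the algorithm queries the data. The dual variables and the internal auxiliary vectors stay hidden. This differs from DP-SCD, which also releases noisy dual variables.

### 2.2 Dual Variables

We keep one dual vector $\alpha_i$ per example, always a convex combination of subgradients of $f_i$. Hence $\|\alpha_i\|\le G$. Let $\bar\alpha=\frac1N\sum_i\alpha_i$, and let $f_i^*$ be the convex conjugate. For a parameter $\lambda>0$, we measure dual progress by

$$\Psi(\alpha):=\frac1N\sum_ib_i+\frac{\|\bar\alpha\|^2}{\lambda},\qquad b_i:=f_i(\theta^\star)+f_i^*(\alpha_i)-\langle\alpha_i,\theta^\star\rangle\ge0.$$

The algorithm never evaluates a conjugate.

### 2.3 Differential Privacy

Two datasets are *adjacent* if one is obtained from the other by replacing one example.

**Definition 1.** A mechanism is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on adjacent datasets satisfy $P(S)\le e^\epsilon P'(S)+\delta$ for all events $S$. It is $\rho$-zCDP if their Rényi divergence of every order $q>1$ is at most $q\rho$.

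We use three facts from Bun and Steinke (2016).

1. The divergence of order $q$ between $\mathcal N(m,\sigma^2I)$ and $\mathcal N(m',\sigma^2I)$ is $q\|m-m'\|^2/(2\sigma^2)$.
2. Uniform bounds on conditional divergences add under adaptive composition, and post-processing does not increase divergence.
3. $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

For $\epsilon\le1$ and $\delta\le1/e$, it therefore suffices to take

$$\rho=\frac{\epsilon^2}{9\log(1/\delta)}.\tag{2}$$

## 3 Private Coordinate Descent with Conserved Sums

Fix $\lambda>0$ and $\rho\in(0,1]$. Let $L$ be the least integer with $L\ge10$ and $2^L>(LN)^2$, so that $L=O(\log N)$. Set

$$T=2^L-1,\qquad p=\frac{LN}{T},\qquad\eta=\frac1{\lambda N},\qquad\sigma=\frac{136L^2\eta G}{\sqrt\rho}.$$

Note that $p^2T\le1$. Let $\nu(t)$ be the exponent of the largest power of two dividing $t$. Define

$$\tau(y)=\log(1+e^{y-L})-\log(1+e^{-y-L}),\qquad\chi(y)=y-\tau(y).$$

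Both functions are odd and increasing, and $|\chi|<L$. Thus $\chi$ is a smooth version of clipping to $[-L,L]$. The *acceptance weight* is

$$r(g,s)=1+\frac{\eta\|g\|}{\sigma}\,\chi\!\left(\frac{\langle g,s\rangle}{\sigma\|g\|}\right),\qquad r(0,s)=1.$$

For $\|g\|\le2G$ we have $|r-1|\le c:=1/(68L)$.

---

**Algorithm 1: ThermoSCD**

1. Set $\alpha_i=\nabla f_i(0)$ for all $i$.
2. **Repeat Steps 3–11 for $32L$ rounds.**
3. Mark each slot $t\in[T]$ *active* independently with probability $2p$. For each active slot, independently draw $i_t\sim\mathrm{Unif}[N]$, $E_t\sim\mathrm{Exp}(1)$ and $U_t\sim\mathrm{Unif}[0,2]$.
4. If $\sum_{t:i_t=i}E_t>8L$ for some $i$, abort and return $0$.
5. Draw $z,v_0,\dots,v_L$ independently from $\mathcal N(0,\sigma^2I)$. Set $\alpha^+=\alpha$.
6. **For $t=1,\dots,T$, do Steps 7–10.**
7. *(Average.)* Set $w_t=v_0$, then $z\leftarrow z+w_t$ and $\theta_t=z/t$.
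8. *(Update.)* If $t$ is active, compute $g=\nabla f_{i_t}(\theta_t)-\alpha_{i_t}$. If also $U_t\le r(g,w_t-\theta_t)$, *accept*:
$$v_0\leftarrow v_0-\eta E_tg,\qquad\alpha^+_{i_t}\leftarrow\alpha^+_{i_t}+\frac{E_t}{8L}\,g.$$
9. *(Correct.)* Set $v_0\leftarrow v_0-\eta p\bar\alpha$.
10. *(Perturb.)* Let $k=\nu(t)+1$. Draw $\xi_0,\dots,\xi_k$ independently from $\mathcal N(0,\sigma^2I)$. Simultaneously for $j=0,\dots,k$, set
$$v_j\leftarrow\xi_j+\frac1{k+1}\sum_{l=0}^k(v_l-\xi_l).$$
11. Set $\alpha\leftarrow\alpha^+$.
12. **Return** $\theta_T$ from the last round.

---

Step 4 ensures that each $\alpha_i^+$ is a convex combination of subgradients. Step 10 conserves $\sum_jv_j$, which gives an exact link between the dual and auxiliary variables.

**Remark 1 (Exact consistency).** Let $\Sigma$ be the change in $\sum_jv_j$ over Steps 6–10 of a round. Then $\Sigma=-\eta(\sum_{\text{accepted}}E_tg+LN\bar\alpha)$, and so

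$$\bar\alpha^+=\frac78\bar\alpha-\frac18\cdot\frac{\lambda}{L}\Sigma.\tag{3}$$

### 3.1 Privacy Analysis

Let $e_t$ be the total change made to $v_0$ by Steps 8–9 of slot $t$. Let $B_t$ be the sum of $e_s$ over $t-2^{\nu(t)}<s\le t$. The *release* of slot $t$ is $\xi_k-B_t$, where $k=\nu(t)+1$. Up to sign, these are the noisy partial sums of the binary tree mechanism (Dwork et al. 2010; Chan, Shi, and Song 2011). We call all random draws other than these $\xi_k$ *public*.

**Lemma 1.** The vectors $w_t$ and $\theta_t$ are data-independent functions of the public draws and the releases before slot $t$.

*Proof sketch.* We assign each increment $e_s$ to a hidden vector $v_j$ with $j\ge1$. Moving increments to a higher index requires one release. The full proof is in Appendix A.1.

**Theorem 1 (Privacy).** The sequence of all $(w_t,\theta_t)$ over all rounds of Algorithm 1 is $\rho$-zCDP.

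*Proof.* Fix datasets that differ in example $i$, and condition on the public draws. These determine whether and when the algorithm aborts.

Suppose that the releases so far agree. By Lemma 1, the iterates agree. So do the acceptance decisions and dual variables of every example other than $i$. Hence

$$\|e_t-e_t'\|\le\eta\big(4GE_t\mathbf 1[t\text{ active},\,i_t=i]+2Gp/N\big).$$

By Step 4, these bounds sum to at most $34L\eta G$ over a round. For each of the $L$ values of $\nu(t)$, the intervals defining $B_t$ are disjoint. The squared sensitivities of all releases therefore sum to at most

$$32L\cdot L\cdot(34L\eta G)^2=2\rho\sigma^2.$$

Composition and Lemma 1 prove the claim given the public draws. Their law does not depend on the data, so the claim also holds unconditionally. ∎

### 3.2 Cost Analysis

Almost all slots are inactive. They matter for the analysis, but they make no oracle calls and can be simulated in bulk.

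**Proposition 1.** Algorithm 1 makes at most $65L^2N$ oracle calls in expectation. Its output can be sampled exactly with $O(NML^5)$ further operations in expectation.

The proof is in Appendix A.2.

## 4 Convergence Analysis

We first study one round with $\alpha$ fixed and Step 4 removed. The draws of Step 3 can then be made slot by slot, so $\omega=(z,v_0,\dots,v_L)$ is a Markov chain. We compare it with the $\sigma$-finite measure

$$\mu:=\mathrm{Lebesgue}(dz)\otimes\mathcal N(\theta^\star,\sigma^2I)^{\otimes(L+1)}.$$

**Definition 2.** A random move $\omega\to\omega'$ is *balanced with cost $C$* if, for every measurable $\psi\ge0$,

$$\int\mathbb E\big[e^{-C}\psi(\omega')\mid\omega\big]\,\mu(d\omega)=\int\psi\,d\mu.$$

Here $C$ is a real function of $\omega$ and of the randomness of the move.

A composition of balanced moves with fresh randomness is balanced, and the costs add. We will show that the expected total cost is essentially the negative regret of $(w_t)$ against $\theta^\star$. Jensen's inequality prevents that cost from being very negative.

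### 4.1 Update Step

Write $g_i(\theta)=\nabla f_i(\theta)-\alpha_i$ and

$$A(\theta):=\frac1N\sum_i\big|\langle g_i(\theta),\theta-\theta^\star\rangle\big|.$$

**Lemma 2 (Cost of an update).** Steps 8–9 of slot $t$ are balanced with a cost $C_t$ whose expectation, given the state after Step 7, is at most

$$\frac{p\eta}{\sigma^2}\Big(-\langle\nabla F(\theta_t),w_t-\theta^\star\rangle+cA(\theta_t)\Big)+3p^2+pe^{-L}.$$

*Proof sketch.* If a density $e^{-h}$ on the line is reweighted by $1+ah'$, a leftward jump of exponential length with mean $a$ restores it exactly. We apply this along $g_i$ with $h'=\chi$. The full proof is in Appendix B.1.

The usual analysis of a stochastic step pays for $\|g_i\|^2$. For non-smooth losses, this term need not shrink near the optimum. Lemma 2 replaces it with $A(\theta)$, which convexity controls through the primal and dual errors.

### 4.2 Perturbation Step

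**Lemma 3.** Steps 7 and 10 are balanced with cost zero.

*Proof.* For fixed $v_0$, Step 7 translates $z$, which preserves Lebesgue measure. For Step 10, take $k+1$ independent vectors with law $\mathcal N(\theta^\star,\sigma^2I)$. Their deviations from their average are independent of that average, and the law of the deviations does not depend on $\theta^\star$. Step 10 keeps the average and redraws the deviations from this law. ∎

The gradients depend on past noise only through $z$. This vector has $M$ coordinates, and its spread grows by a factor polynomial in $T$. As a result, all the noise in a round contributes only $O(M\log T)$ to the next bound.

Let $V_t=\sum_j\|v_j-\theta^\star\|^2$ at the end of slot $t$.

**Lemma 4 (Regret).** For $0\le t\le T$,

$$\frac{\mathbb EV_t}{4\sigma^2}+\frac{p\eta}{\sigma^2}\sum_{s\le t}\mathbb E\big[\langle\nabla F(\theta_s),w_s-\theta^\star\rangle-cA(\theta_s)\big]\le\frac{LR^2}{\sigma^2}+3ML.$$

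The proof is in Appendix B.2.

### 4.3 Utility Guarantee

Put $\beta:=\lambda(R^2+4M\sigma^2)$. Let $\mathsf{ok}$ be the event that the round passes the test in Step 4.

**Lemma 5 (One round).** If $\Psi(\alpha)<\infty$, then

$$\mathbb EF(\theta_T)-F(\theta^\star)\le2\beta+\frac{\Psi(\alpha)}{160},\qquad\mathbb E\big[\Psi(\alpha^+);\mathsf{ok}\big]\le\frac{31}{32}\Psi(\alpha)+5\beta.$$

*Proof sketch.* Since $\theta_t$ is a running average, Lemma 4 bounds both its suboptimality and the linearization errors at $\theta^\star$. These errors control the new $b_i$, while (3) controls $\bar\alpha^+$. The term $cA$ is absorbed because $c$ is small. The full proof is in Appendix B.3.

**Theorem 2 (Utility).** For every $\lambda>0$ and $\rho\in(0,1]$, the output $\hat\theta$ of Algorithm 1 satisfies

$$\mathbb EF(\hat\theta)-F(\theta^\star)\le4\beta\le4\lambda R^2+3\cdot10^5\,\frac{L^4G^2M}{\lambda N^2\rho}.$$

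*Proof.* Since $\sigma\ge\eta G$, we have $\beta\ge\lambda R^2+4G^2/(\lambda N^2)\ge4GR/N$. Initially $b_i\le2GR$, so

$$\Psi\le2GR+G^2/\lambda\le\lambda R^2+2G^2/\lambda\le N^2\beta.$$

Apply Lemma 5 to the first $32L-1$ rounds. Restricted to the event that none of them aborts, the expected potential at the start of the last round is at most

$$(31/32)^{32L-1}N^2\beta+160\beta\le161\beta.$$

By the first inequality of Lemma 5, runs that never abort contribute at most $2\beta+161\beta/160$ to the expected excess risk.

For $\hat W_i=\sum_{t:i_t=i}E_t$ we have

$$\mathbb E\,e^{(\hat W_i-8L)/2}=(1+2p/N)^Te^{-4L}\le e^{-2L}.\tag{4}$$

The probability of any abort is thus at most $32LNe^{-2L}\le1/N$. Aborted runs contribute at most $GR/N\le\beta/4$. ∎

## 5 Applications

Throughout this section, $\epsilon\le1$ and $\delta\le1/e$. Costs are in expectation. Each oracle call comes with $\tilde O(M)$ operations and at most one projection.

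**Corollary 1 (Constrained ERM).** Let $\mathcal C$ be a closed convex set of diameter at most $R$. With $O(N\log^2N)$ oracle calls, one can compute $\hat\theta\in\mathcal C$ such that $\mathbb EF(\hat\theta)-\min_{\mathcal C}F$ is

$$O\!\left(\frac{GR\sqrt{M\log(1/\delta)}\,\log^2N}{N\epsilon}\right)\text{ under }(\epsilon,\delta)\text{-DP},\qquad O\!\left(\frac{GRM\log^{5/2}N}{N\epsilon}\right)\text{ under }(\epsilon,0)\text{-DP}.$$

*Proof.* Assume $0\in\mathcal C$, and add $G\,\mathrm{dist}(\theta,\mathcal C)$ to every loss. The new losses are convex and $2G$-Lipschitz. Projection onto $\mathcal C$ does not increase the new objective, so a constrained minimizer is a global one. Apply Theorems 1 and 2 with (2) and $\lambda=L^2G\sqrt M/(RN\sqrt\rho)$, and project the output. This proves the first bound.

For the second, assume $\epsilon\ge1/N$, since the bound is otherwise trivial. Let $\Omega$ be the grid of spacing $R/N$ in $[-R,R]^M$, so $|\Omega|=(2N+1)^M$. Run the first algorithm with $\delta=\epsilon/(N|\Omega|)$ and round its output to $\Omega$. With probability $1/N$, replace the result by a uniform grid point. Finally, project onto $\mathcal C$.

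Suppose a grid point has probabilities $P$ and $P'$ on adjacent datasets before the replacement. Then

$$\Big(1-\frac1N\Big)P+\frac1{N|\Omega|}\le e^\epsilon\Big(1-\frac1N\Big)P'+\frac{1+\epsilon}{N|\Omega|},$$

which gives $(\epsilon,0)$-DP because $1+\epsilon\le e^\epsilon$. Rounding and replacement add $O(GR\sqrt M/N)$ to the risk, and $\log(1/\delta)=O(M\log N)$. ∎

**Corollary 2 (Regularized ERM).** Let $\mathcal F(\theta)=F(\theta)+\frac\lambda2\|\theta\|^2$ with any $\lambda>0$. With $O(N\log^3N)$ oracle calls, one can compute an $(\epsilon,\delta)$-DP model $\hat\theta$ such that

$$\mathbb E\mathcal F(\hat\theta)-\min\mathcal F=O\!\left(\frac{G^2M\log(1/\delta)\log^5N}{\lambda N^2\epsilon^2}\right).$$

*Proof.* The minimizer $\theta^\star$ of $\mathcal F$ lies in the ball of radius $G/\lambda$. Outside this ball, replace the regularizer by $G\|\theta\|-G^2/(2\lambda)$, and add the modified regularizer to every loss. The new losses are convex and $2G$-Lipschitz. Projection onto the ball does not increase the new objective.

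Run Algorithm 1 for $J=\lceil2\log_2N\rceil$ stages, with parameters $\lambda/16$ and $\rho/J$. Project each output onto the ball and start the next stage there. Strong convexity gives

$$\tfrac\lambda4\|\theta-\theta^\star\|^2\le\tfrac12\big(\mathcal F(\theta)-\mathcal F(\theta^\star)\big).$$

By Theorem 2, each stage halves the expected gap and adds $O(JL^4G^2M/(\lambda N^2\rho))$. The gap at $0$ is at most $G^2/(2\lambda)$, so the bound follows. Privacy follows by composition. ∎

**Corollary 3 (Finite sums without privacy).** Given $R\ge\|\theta^\star\|$, Problem (1) can be solved to expected accuracy $\gamma$ with $\tilde O(N+GR\sqrt M/\gamma)$ oracle calls.

*Proof.* Repeat all examples equally often to obtain $N'=\tilde\Theta(N+GR\sqrt M/\gamma)$ of them. This leaves $F$ unchanged. With $\rho=1$ and the best $\lambda$, Theorem 2 gives error $O(GR\sqrt M\log^2N'/N')$. ∎

**Optimality.** The risks in Corollaries 1 and 2 match the lower bounds of Bassily, Smith, and Thakurta (2014) up to logarithms, whenever they are nontrivial and $\delta=o(1/N)$.

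For $G=R=1$, Menart and Nikolov (2025) show that $(\epsilon,\delta)$-DP ERM to accuracy $\gamma$ needs $\tilde\Omega(\sqrt M/\gamma+\min\{\gamma^{-2},N\})$ expected oracle calls, even for smooth losses. At the optimal accuracy, this is $\tilde\Omega(N)$ when $\epsilon$ is constant or $M\le N\epsilon^2$. In these regimes, the first part of Corollary 1 is optimal up to logarithms in both risk and oracle calls.

## 6 Related Work

| Method | Subgradient calls |
|---|---|
| Noisy SGD (Bassily, Smith, and Thakurta 2014) | $N^2$ |
| Mini-batch noisy SGD (see Menart and Nikolov 2025) | $N^2/\sqrt M$ |
| Smoothing (Kulkarni, Lee, and Liu 2021) | $N^{3/2}/M^{1/8}+N^2/M$ |
| Ball acceleration (Carmon et al. 2023) | $N^{4/3}+N^2/M$ |
| Cutting planes with iterated output perturbation | $NM$ |
| **ThermoSCD** | $N$ |

*Table 1: Cost of reaching excess empirical risk $\tilde O(\sqrt M/N)$ for Lipschitz convex losses, with constant $\epsilon$ and logarithms omitted.*

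**DP for empirical risk minimization.** Table 1 lists the closest results. For smooth, strongly convex objectives there are methods whose cost grows with the condition number (Wang, Ye, and Xu 2017; Watkins and Arora 2026). For population risk, linear or nearly linear time is known for smooth losses (Feldman, Koren, and Talwar 2020), for generalized linear models (Bassily, Guzmán, and Menart 2021), and for $N\gtrsim M^2$ (Carmon et al. 2023). These three guarantees all contain the term $1/\sqrt N$.

Menart and Nikolov (2025) also give a lower bound for non-smooth methods that privatize each batch separately. Algorithm 1 is outside that model because its noise is correlated across queries.

**Perturbation methods.** Our privacy proof is a reduction to the binary tree mechanism, which Kairouz et al. (2021) use for learning. Querying gradients at running averages is due to Nesterov and Shikhman (2015) and Cutkosky (2019). Zhang, Tran, and Cutkosky (2022) combine the two ideas for smooth losses. The conversion to pure DP in Corollary 1 is a known device; see Lin et al. (2025).

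**Coordinate descent.** Our dual update follows the dual-free version (Shalev-Shwartz 2016) of SDCA (Shalev-Shwartz and Zhang 2013). As in SVRG (Johnson and Zhang 2013), the control variates stay fixed during a round. With proximal oracles and sufficiently high dimension, non-smooth finite sums have complexity $\tilde\Theta(\min\{\gamma^{-2},N+\sqrt N/\gamma\})$ (Woodworth and Srebro 2016). Corollary 3 replaces $\sqrt N$ by $\sqrt M$ and uses only subgradients.

**Sampling and statistical physics.** Step 10 is a multiscale form of a momentum-conserving thermostat (Lowe 1999). Lemma 4 follows the derivation of the second law from Jarzynski's (1997) identity. Velocity-dependent event rates that tolerate subsampling appear in the bouncy particle and zig-zag samplers (Bouchard-Côté, Vollmer, and Doucet 2018; Bierkens, Fearnhead, and Roberts 2019). Monmarché, Rousset, and Zitt (2023) study exact samplers with small velocity jumps. Zhang and Cutkosky (2024) use exponential step lengths in non-smooth optimization. Our analysis does not require the chain to mix.

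## 7 Conclusion

Private convex ERM can be solved to nearly optimal accuracy in polylogarithmically many passes, without assumptions on smoothness, conditioning or dimension. All parameters of the method are explicit, so no learning rate has to be tuned. The result is theoretical: the constants are large, and we report no experiments. Removing the logarithmic factors from the risk remains open, as does handling losses that can be queried only inside the constraint set.

## References

- Agarwal, Bartlett, Ravikumar, and Wainwright. 2012. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*.
- Bassily, Feldman, Guzmán, and Talwar. 2020. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*.
- Bassily, Guzmán, and Menart. 2021. Differentially private stochastic optimization: New results in convex and non-convex settings. *NeurIPS*.
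- Bassily, Smith, and Thakurta. 2014. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*.
- Bierkens, Fearnhead, and Roberts. 2019. The zig-zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*
- Bouchard-Côté, Vollmer, and Doucet. 2018. The bouncy particle sampler. *JASA*.
- Bun and Steinke. 2016. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.
- Carmon, Jambulapati, Jin, Lee, Liu, Sidford, and Tian. 2023. ReSQueing parallel and private stochastic convex optimization. *FOCS*.
- Chan, Shi, and Song. 2011. Private and continual release of statistics. *ACM TISSEC*.
- Cutkosky. 2019. Anytime online-to-batch, optimism and acceleration. *ICML*.
- Damaskinos, Mendler-Dünner, Guerraoui, Papandreou, and Parnell. 2021. Differentially private stochastic coordinate descent. *AAAI*.
- Dwork, Naor, Pitassi, and Rothblum. 2010. Differential privacy under continual observation. *STOC*.
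- Feldman, Koren, and Talwar. 2020. Private stochastic convex optimization: Optimal rates in linear time. *STOC*.
- Jarzynski. 1997. Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.*
- Johnson and Zhang. 2013. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
- Kairouz, McMahan, Song, Thakkar, Thakurta, and Xu. 2021. Practical and private (deep) learning without sampling or shuffling. *ICML*.
- Kulkarni, Lee, and Liu. 2021. Private non-smooth empirical risk minimization and stochastic convex optimization in subquadratic steps. arXiv:2103.15352.
- Lin, Wang, Ma, and Wang. 2025. Purifying approximate differential privacy with randomized post-processing. arXiv preprint.
- Lowe. 1999. An alternative approach to dissipative particle dynamics. *Europhys. Lett.*
- Menart and Nikolov. 2025. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.
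- Monmarché, Rousset, and Zitt. 2023. Exact targeting of Gibbs distributions using velocity-jump processes. *Stoch. PDE: Anal. Comp.*
- Nesterov and Shikhman. 2015. Quasi-monotone subgradient methods for nonsmooth convex minimization. *JOTA*.
- Shalev-Shwartz. 2016. SDCA without duality, regularization, and individual convexity. *ICML*.
- Shalev-Shwartz and Zhang. 2013. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*.
- Wang, Ye, and Xu. 2017. Differentially private empirical risk minimization revisited: Faster and more general. *NeurIPS*.
- Watkins and Arora. 2026. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716.
- Woodworth and Srebro. 2016. Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Zhang and Cutkosky. 2024. Random scaling and momentum for non-smooth non-convex optimization. *ICML*.
- Zhang, Tran, and Cutkosky. 2022. Differentially private online-to-batch for smooth losses. *NeurIPS*.

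# Technical Appendix

## A ThermoSCD

### A.1 Proof of Lemma 1

For $1\le j\le L$, define $H_j(t)$ as follows. If bit $j-1$ of $t$ is zero, let $H_j(t)=0$. Otherwise, let $H_j(t)=B_{t'}$, where $t'$ is $t$ with all lower bits cleared. Let $H_0(t)=0$.

We show by induction that $\hat v_j:=v_j-H_j(t)$, at the end of slot $t$, is a function of the public draws and the releases up to slot $t$. This is clear for $t=0$.

Let $k=\nu(t)+1$. Bits $0,\dots,k-2$ of $t-1$ are one, and bit $k-1$ is zero. Hence $e_t+\sum_{j\le k}H_j(t-1)=B_t$. Just before Step 10, we therefore have

$$\sum_{j\le k}v_j=\sum_{j\le k}\hat v_j+B_t.$$

At time $t$ we have $H_k(t)=B_t$ and $H_j(t)=0$ for $j<k$. For $j>k$, neither $H_j$ nor $v_j$ changes.

Put $\xi_j'=\xi_j$ for $j<k$, and $\xi_k'=\xi_k-B_t$. Step 10 then reads

$$\hat v_j\leftarrow\xi_j'+\frac1{k+1}\sum_{l\le k}(\hat v_l-\xi_l'),\qquad j\le k.$$

This uses only public draws and the release $\xi_k'$, which completes the induction. Finally, $w_{t+1}=\hat v_0$, and $\theta_{t+1}$ is determined by $w_1,\dots,w_{t+1}$ and the initial $z$. ∎

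### A.2 Proof of Proposition 1

A round has $2pT=2LN$ active slots in expectation. They can be generated from geometric gaps. Including Step 1, the expected number of calls is at most $N+64L^2N$.

An inactive slot acts independently and identically on each of the $M$ coordinates of $(z,v_0,\dots,v_L,\bar\alpha)$. On one coordinate it is a linear map of $\mathbb R^{L+3}$ plus centered Gaussian noise, and it depends only on $\nu(t)$. Call this kernel $\mathcal S_{\nu(t)}$.

Let $\mathcal K_j$ be the kernel of the $2^j-1$ slots that follow a multiple of $2^j$, when all of them are inactive. Then $\mathcal K_0$ is the identity and $\mathcal K_{j+1}=\mathcal K_j\mathcal S_j\mathcal K_j$. The matrices and covariance factors of all these kernels can be computed in $O(L^4)$ operations.

Every run of inactive slots splits into at most $2L$ aligned dyadic intervals. Each interval is one $\mathcal K_j$ followed by a single slot, and can be sampled in $O(ML^2)$ operations. There are $O(NL^2)$ runs in expectation, which gives $O(NML^5)$ operations in total. ∎

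## B Convergence Analysis

### B.1 Proof of Lemma 2

Steps 8–9 change only the component $v_0$ of $\omega$. Fix the other components, and hence $\theta=\theta_t$ and $g_i=g_i(\theta)$. Let $w$ and $w'$ be the values of $v_0$ before and after Step 8.

Put $r_i(w)=r(g_i,w-\theta)$ and $\bar r=\frac1N\sum_ir_i$. An update with index $i$ is accepted with probability $p\,r_i(w)/N$, independently of its length $E\sim\mathrm{Exp}(1)$.

**Balance.** For an index $i$ with $g_i\ne0$, define

$$a=\frac{\eta\|g_i\|}{\sigma},\qquad y=\frac{\langle g_i,w-\theta\rangle}{\sigma\|g_i\|},\qquad y^\star=\frac{\langle g_i,\theta^\star-\theta\rangle}{\sigma\|g_i\|}.$$

Then $a\le1/(68L^2)$ and $r_i=1+a\chi(y)$. An accepted update maps $y$ to $y'=y-aE$ and fixes the component of $w$ orthogonal to $g_i$. Let

$$h(y)=\int_0^y\chi,\qquad J(y)=\tfrac12(y-y^\star)^2-h(y).$$

Under $\mu$, the coordinate $y$ is independent of the orthogonal component, with density proportional to $e^{-h-J}$. For every $y'$,

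$$\int_{y'}^\infty e^{-h(y)}\big(1+a\chi(y)\big)\frac{e^{-(y-y')/a}}a\,dy=\Big[-e^{-h(y)-(y-y')/a}\Big]_{y'}^\infty=e^{-h(y')}.$$

By Tonelli's theorem, for every $\psi\ge0$,

$$\int e^{-h(y)-J(y)}\,r_i\,\mathbb E\big[e^{-(J(y')-J(y))}\psi(y')\big]\,dy=\int e^{-h-J}\psi.\tag{5}$$

Let $C^\circ=J(y')-J(y)$ when an update with $g_i\ne0$ is accepted, and let $C^\circ=0$ otherwise. By (5), each index contributes $\frac pN\int\psi\,d\mu$ to the integral in Definition 2. The same holds trivially when $g_i=0$. Adding the event that nothing is accepted gives

$$\int\mathbb E\big[e^{-C^\circ}\psi(\omega')\mid\omega\big]\,d\mu=\int\Gamma\psi\,d\mu,\qquad\Gamma:=1-p(\bar r-1)>0.$$

Replacing $\psi$ by $\psi/\Gamma$ shows that Step 8 is balanced with cost $C^\circ+\log\Gamma(w')$.

Step 9 is a translation. It is balanced with cost

$$C^{\mathrm{cor}}=\frac{\|w'-\eta p\bar\alpha-\theta^\star\|^2-\|w'-\theta^\star\|^2}{2\sigma^2}.$$

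We take $C_t=C^\circ+\log\Gamma(w')+C^{\mathrm{cor}}$.

**Expected cost of Step 8.** We have $\Pr[w'\ne w]\le2p$ and $|\bar r-1|\le\frac12$. Hence

$$\mathbb E\log\Gamma(w')\le-p\,\mathbb E[\bar r(w')-1]\le-p(\bar r(w)-1)+2p^2.$$

For $\phi\in\{J,\tau\}$, integration by parts gives $\mathbb E\phi(y-aE)-\phi(y)=-a\,\mathbb E\phi'(y-aE)$. Since $J'=\tau-y^\star$, the expected cost of Step 8 is at most $2p^2+\frac pN\sum_i\kappa_i$. Here $\kappa_i=0$ if $g_i=0$, and otherwise

$$\begin{aligned}\kappa_i&=-a\chi(y)+r_iay^\star-r_ia\,\mathbb E\tau(y-aE)\\&=-a(y-y^\star)+(r_i-1)ay^\star+a^2\big[r_i\,\mathbb E\tau'(y-aE)-\chi(y)\tau(y)\big].\end{aligned}\tag{6}$$

We now bound the bracket. The derivative

$$\tau'(y)=\frac1{1+e^{L-y}}+\frac1{1+e^{L+y}}$$

satisfies $|(\log\tau')'|\le1$. Therefore $r_i\,\mathbb E\tau'(y-aE)\le r_i\tau'(y)/(1-a)\le2\tau'(y)$. The function $2\tau'-\chi\tau$ is even, so it suffices to consider $y\ge0$.

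- If $y\le5$, then $\chi\tau\ge0$ and $2\tau'(y)\le4e^{5-L}\le600e^{-L}$.
- If $y\ge5$, then $\chi(y)\ge5-\tau(5)\ge4$ and $\tau(y)\ge\int_{y-1}^y\tau'\ge\tau'(y)/2$. Hence $2\tau'-\chi\tau\le0$.

Since $600a^2\le1$, the last term of (6) is at most $e^{-L}$. Substituting the definitions of $a$, $y$ and $y^\star$ gives

$$\kappa_i\le\frac\eta{\sigma^2}\Big(-\langle g_i,w-\theta^\star\rangle+c\,|\langle g_i,\theta-\theta^\star\rangle|\Big)+e^{-L}.$$

**Expected cost of Step 9.** We have $\|\bar\alpha\|\le G$ and $\mathbb E\|w'-w\|\le4p\eta G$. Hence

$$\mathbb EC^{\mathrm{cor}}\le-\frac{p\eta}{\sigma^2}\langle\bar\alpha,w-\theta^\star\rangle+\frac{9p^2\eta^2G^2}{2\sigma^2}\le-\frac{p\eta}{\sigma^2}\langle\bar\alpha,w-\theta^\star\rangle+p^2.$$

Add the two costs and use $\frac1N\sum_ig_i+\bar\alpha=\nabla F(\theta)$. ∎

### B.2 Proof of Lemma 4

We start with a crude moment bound. Let $m=\sigma\sqrt{M(L+1)}$, which is the initial root mean square (RMS) norm of the stacked vector $(v_0,\dots,v_L)$. Steps 8–9 add a vector of RMS norm at most $4\eta G\le m$. Step 10 applies an orthogonal projection and adds a vector of RMS norm at most $m$.

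It follows that $w_t$ has RMS norm at most $(2t-1)m$. The value $z_t$ of $z$ after slot $t$ then has RMS norm at most $(1+t^2)m$.Thus $\mathbb E\|z_t\|^2\le M\varsigma^2$ for $\varsigma=4^L\sigma\sqrt{L+1}$. All costs grow at most quadratically in the state and in $E_t$, so every expectation below is finite.

Let $\varphi_s$ be the density of $\mathcal N(0,s^2I)$. The initial state $\omega_0$ has a positive density $\pi$ with respect to $\mu$, and

$$\mathbb E\log\pi(\omega_0)=-\frac M2\log(2\pi e\sigma^2)+\frac{(L+1)R^2}{2\sigma^2}.$$

Choose

$$\psi(\omega)=\varphi_\varsigma(z)\exp\Big(\frac1{4\sigma^2}\sum_j\|v_j-\theta^\star\|^2\Big).$$

Then $\int\psi\,d\mu=2^{M(L+1)/2}$, and

$$\mathbb E\log\psi(\omega_t)\ge-\frac M2\log(2\pi e\varsigma^2)+\frac{\mathbb EV_t}{4\sigma^2}.$$

By Lemmas 2 and 3, the first $t$ slots are balanced with cost $\sum_{s\le t}C_s$. Therefore

$$\mathbb E\Big[e^{-\sum_{s\le t}C_s}\,\frac{\psi(\omega_t)}{\pi(\omega_0)}\Big]=2^{M(L+1)/2}.$$

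Jensen's inequality now gives

$$\frac{\mathbb EV_t}{4\sigma^2}\le\sum_{s\le t}\mathbb EC_s+\frac{(L+1)R^2}{2\sigma^2}+M\log\frac\varsigma\sigma+\frac{M(L+1)\log2}2.$$

For $L\ge10$, the last two terms sum to at most $2ML$. Insert the bound of Lemma 2. Its error terms sum to at most $T(3p^2+pe^{-L})\le4\le ML$. ∎

### B.3 Proof of Lemma 5

Write $\Psi=\Psi(\alpha)$, and define

$$\Delta_t=F(\theta_t)-F(\theta^\star),\qquad D_{i,t}=f_i(\theta^\star)-f_i(\theta_t)-\langle\nabla f_i(\theta_t),\theta^\star-\theta_t\rangle,\qquad D_t=\frac1N\sum_iD_{i,t}.$$

All three are nonnegative, and $\langle\nabla F(\theta_t),\theta_t-\theta^\star\rangle=\Delta_t+D_t$. Put

$$\bar A=\frac1T\sum_{t\le T}\mathbb EA(\theta_t)<\infty,\qquad\Lambda=\beta+c\bar A.$$

**From regret to risk.** For $s\ge2$ we have $w_s=\theta_s+(s-1)(\theta_s-\theta_{s-1})$. Convexity gives

$$\langle\nabla F(\theta_s),w_s-\theta^\star\rangle\ge D_s+s\Delta_s-(s-1)\Delta_{s-1}.$$

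For $s=1$ we have $w_1=\theta_1-z_0$, so the left side is at least $D_1+\Delta_1-G\|z_0\|$. Also $G\,\mathbb E\|z_0\|/T\le\lambda M\sigma^2$, because $\lambda\sigma\ge G/N$.

Multiply Lemma 4 by $\sigma^2/(p\eta T)=\lambda\sigma^2/L$ and telescope. For $0\le t\le T$ we obtain

$$\frac\lambda{4L}\mathbb EV_t+\frac tT\,\mathbb E\Delta_t+\frac1T\sum_{s\le t}\mathbb ED_s\le\Lambda,\tag{7}$$

where the middle term is absent for $t=0$. In particular,

$$\frac1T\sum_t\mathbb E\Delta_t\le\Lambda\sum_{t\le T}\frac1t\le L\Lambda.$$

Since $\theta_t=(z_0+\sum_{s\le t}w_s)/t$ and $\|w_s-\theta^\star\|^2\le V_{s-1}$, we also have

$$\mathbb E\|\theta_t-\theta^\star\|\le\sigma\sqrt M+2\sqrt{L\Lambda/\lambda}\le3\sqrt{L\Lambda/\lambda}.$$

**Absorbing $\bar A$.** The Fenchel–Young inequality and convexity give

$$\langle\alpha_i,\theta-\theta^\star\rangle\le f_i(\theta)-f_i(\theta^\star)+b_i\le\langle\nabla f_i(\theta),\theta-\theta^\star\rangle+b_i.$$

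Thus $\langle g_i(\theta),\theta-\theta^\star\rangle\ge-b_i$, and its absolute value exceeds it by at most $2b_i$. Averaging over $i$,

$$A(\theta_t)\le\Delta_t+D_t+\|\bar\alpha\|\,\|\theta_t-\theta^\star\|+\frac2N\sum_ib_i.$$

Use the preceding bounds together with $3\|\bar\alpha\|\sqrt{L\Lambda/\lambda}\le2\|\bar\alpha\|^2/\lambda+\frac98L\Lambda$. This yields $\bar A\le2\Psi+3L\Lambda$. Since $c=1/(68L)\le1/680$, we conclude that

$$\Lambda\le2\beta+\Psi/160.\tag{8}$$

With (7) at $t=T$, this proves the first claim.

**The mean of the dual variables.** By the Cauchy–Schwarz inequality and (7),

$$\mathbb E\|\Sigma\|^2\le2(L+1)(\mathbb EV_T+\mathbb EV_0)\le18L^2\Lambda/\lambda.$$

Equation (3) and convexity of the squared norm then give

$$\frac{\mathbb E\|\bar\alpha^+\|^2}\lambda\le\frac78\cdot\frac{\|\bar\alpha\|^2}\lambda+\frac94\Lambda.\tag{9}$$

**The individual dual variables.** Let $I_i$ be the set of accepted slots with index $i$, and let $W_i=\sum_{t\in I_i}E_t\le\hat W_i$. On $\mathsf{ok}$, the vector $\alpha_i^+$ is a convex combination of $\alpha_i$ and the subgradients $\nabla f_i(\theta_t)$ for $t\in I_i$. Convexity of $f_i^*$ and the Fenchel equality show that, on this event,

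$$b_i^+\le\Big(1-\frac{W_i}{8L}\Big)_+b_i+\sum_{t\in I_i}\frac{E_t}{8L}D_{i,t}.$$

The right side is nonnegative on every outcome, so we may take its unrestricted expectation.

We have $\mathbb EW_i\ge(1-c)L$. By (4) and the inequality $x_+\le e^{x/2}$, we also have $\mathbb E(W_i-8L)_+\le e^{-2L}$. Hence $\mathbb E\min\{W_i,8L\}\ge L/2$, and the coefficient of $b_i$ has expectation at most $15/16$.

Given the past, slot $t$ belongs to $I_i$ with probability at most $2p/N$. By (7), the second term, averaged over $i$, has expectation at most

$$\frac{2p}{8LN}\sum_t\mathbb ED_t=\frac1{4T}\sum_t\mathbb ED_t\le\frac\Lambda4.$$

Combining this with (9) and then (8),

$$\mathbb E\big[\Psi(\alpha^+);\mathsf{ok}\big]\le\frac{15}{16}\Psi+\frac52\Lambda\le\frac{31}{32}\Psi+5\beta.\qquad∎$$
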